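# Compressed and Differentially Private Distributed Nash Equilibrium Seeking with a Tight Privacy–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that seek a Nash equilibrium (NE) over a network disclose their costs through their messages. For the compressed algorithm of Chen, Huo, Ding, Dey and Shi, $\epsilon$-differential privacy over $K$ iterations comes with an error bound proportional to $K^2/\epsilon^2$. This paper presents an algorithm, named ZDP-NES, for the same restricted strongly monotone games, directed graphs and compressors. Its mean squared error converges linearly to
$$O\big(n\kappa\Delta^2\mu^{-2}\epsilon^{-2}e^{-c\epsilon/\kappa}\big),$$
where $n$ is the number of agents, $\Delta$ the gradient sensitivity, $\mu$ the monotonicity constant and $\kappa$ the condition number. This floor is independent of $K$, the graph and the compressor, and it decays exponentially in the budget. For large $n$, we prove a lower bound of the same form for algorithms that evaluate their costs at subexponentially many estimates formed from the messages. We also determine the corresponding trade-off for games with bounded gradients.

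## I. INTRODUCTION

Non-cooperative games describe networks of self-interested decision makers, such as consumers in an energy market or users of a congested channel. Without a coordinator, each agent learns the actions of the others from its neighbors. This exchange raises two difficulties: (1) an eavesdropper may infer the agents' costs, and (2) the links may be unable to carry full-precision estimates.

On the privacy side, Laplace perturbation gives $\epsilon$-differential privacy and convergence to a neighborhood of the NE [2], [3]. Exact convergence has been obtained under weaker guarantees. In [4], [5], adjacent costs must have the same gradients near the NE. In [6], [7], privacy is approximate and is stated per iteration.

On the communication side, linear convergence is compatible with general compressors [8] and with logarithmic bit rates [9]. Compression and privacy are combined in [1], [10]. The closest work is the CDP-NES algorithm of Chen et al. [1]. By its Theorem 1, the error converges linearly to a multiple of the noise variance. By its Theorem 2, the noise scale is proportional to $K/\epsilon$. The resulting floor grows as $K^2/\epsilon^2$ and depends on the graph and the compressor.

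To our knowledge, existing NE seeking bounds under cumulative pure privacy, with costs allowed to differ near the NE, decay only polynomially in $\epsilon$. Exponential decay is known for a single scalar query [11] and for centralized optimization under interpolation [12]. Limits of privacy are known for distributed optimization [13], locally private estimation [14] and centralized variational inequalities [15]. These results do not show how the error in a game depends on its conditioning.

This paper designs a Zooming Differentially Private NE Seeking (ZDP-NES) algorithm and proves matching lower bounds. Our results are the following.

- The error floor of ZDP-NES does not depend on the horizon, the graph or the compressor, and it is exponentially small in $\epsilon/\kappa$ (Theorems 1 and 2). Gradients need not be bounded.
- For bounded $\kappa$, no private algorithm has a better floor, up to constants in the prefactor and the exponent. For arbitrary $\kappa$ and large $n$, the same holds within a class that contains CDP-NES and ZDP-NES (Theorem 3). In that class, both the factor $\kappa$ and the exponent $\epsilon/\kappa$ are necessary.
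- In the model of [1], where gradients are bounded by $M$, the optimal error in the same sense is $nM^2\mu^{-2}(1+\epsilon)^{-1}e^{-\Theta(\epsilon/\kappa)}$ (Corollary 1).

*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. $P_\Omega$ is the projection onto $\Omega$, $\mathbf e_i$ is a coordinate vector, $\mathbb I\{\cdot\}$ is an indicator, and $a_+=\max\{a,0\}$. $\mathrm{Lap}(\theta)$ stands for a fresh random variable with density $e^{-|x|/\theta}/(2\theta)$ and variance $2\theta^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents. In one round, each agent broadcasts one message to its out-neighbors in a directed graph.

**Assumption 1.** The graph is strongly connected, with diameter $D$.

For $i\ne j$, let $\pi_j(i)$ be the predecessor of $i$ on a shortest path from $j$ to $i$. Flooding the agents' labels once determines these predecessors.

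### B. Compressors

We use the compressor class of [1], [8], with fresh randomness at each call.

**Assumption 2.** For some $r>0$ and $\delta\in(0,1]$, we have $\mathbb E\|\mathcal C(\mathbf x)/r-\mathbf x\|^2\le(1-\delta)\|\mathbf x\|^2$ for all $\mathbf x\in\mathbb R^n$.

### C. Differential Privacy

Agent $i$ chooses $x_i$ in a public closed interval $\Omega_i$ of positive length, possibly $\mathbb R$. Let $\Omega=\prod_i\Omega_i$. A *function set* $\mathcal S=\{J_i\}_{i=1}^n$ consists of costs on $\Omega$ with continuous partial derivatives $F_i=\partial J_i/\partial x_i$.

**Definition 1** (Adjacency, cf. [16]). Two function sets are $i$-adjacent if they differ only in $J_i$ and $\sup_\Omega|F_i-F_i'|\le\Delta$.

The *observation* $\mathcal A(\mathcal S)$ of an algorithm consists of all messages and each agent's final estimates of the other agents' actions.

**Definition 2** (Differential privacy). An algorithm is $\epsilon_i$-private for agent $i$ if
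$$P\{\mathcal A(\mathcal S)\in\mathcal O\}\le e^{\epsilon_i}P\{\mathcal A(\mathcal S')\in\mathcal O\}$$
for all $i$-adjacent $\mathcal S,\mathcal S'$ and all measurable $\mathcal O$. It is $\epsilon$-private if this holds for every $i$ with $\epsilon_i=\epsilon$.

As in [1, Theorem 2], privacy must hold whether or not the game is monotone.

**Remark 1.** The *bounded-gradient model* of [1] admits only function sets with $|F_i|\le M$ on $\Omega$, and allows one cost to be replaced arbitrarily. Definition 1 with $\Delta=2M$ covers all such replacements. By (1) below, that model needs a bounded $\Omega$, whereas Definition 1 also applies to unconstrained games.

### D. Problem Definition

An NE is a point $\mathbf x^\star\in\Omega$ at which each $x_i^\star$ minimizes $J_i(\cdot,x_{-i}^\star)$ over $\Omega_i$. Let $\mathbf F=[F_1,\dots,F_n]^\top$.

**Assumption 3.** Each $J_i$ is strongly convex in $x_i$, and $\mathbf F$ is $L$-Lipschitz. For some NE $\mathbf x^\star$ and some $\mu>0$,
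$$\langle\mathbf F(\mathbf x)-\mathbf F(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle\ge\mu\|\mathbf x-\mathbf x^\star\|^2\quad\text{for all }\mathbf x\in\Omega .$$

Write $\kappa=L/\mu\ge1$. If each $F_i$ is $L_m$-Lipschitz, as in [1], one can take $L=\sqrt nL_m$. The optimality condition $\langle\mathbf F(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle\ge0$ gives
$$\langle\mathbf F(\mathbf x),\mathbf x-\mathbf x^\star\rangle\ge\mu\|\mathbf x-\mathbf x^\star\|^2,\tag{1}$$
so the NE is unique. Each agent outputs an estimate $\mathbf x_{(i)}$ of the whole profile, and the error is
$$\mathcal R=\frac1n\sum_{i=1}^n\mathbb E\|\mathbf x_{(i)}-\mathbf x^\star\|^2 .$$

## III. ZDP-NES ALGORITHM

ZDP-NES runs Popov's method [17] on privatized gradients. Its parameters are
$$\eta=\frac1{240L},\qquad\lambda=1-\frac1{480\kappa},\qquad\alpha=\lambda^{1/3},\qquad R=\Big\lceil\frac{\ln(128n^6\kappa)}\delta\Big\rceil,$$
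$$k_i=\big(K-\lfloor\epsilon_i/50\rfloor\big)_+,\qquad\theta_i^k=\frac{2\Delta\,\alpha^{k-k_i}}{(1-\alpha)\epsilon_i}.$$

The first subroutine spreads the current actions by difference compression, as in [1], [8]. Agent $i$ holds a vector $\mathbf h_i\in\mathbb R^n$, which its out-neighbors reconstruct from its messages.

**Relay$(\mathbf y)$.** All agents repeat the following hop $D+1$ times.

1. Agent $i$ forms a target $\mathbf t_i$ with $[\mathbf t_i]_i=y_i$ and $[\mathbf t_i]_j=[\mathbf h_{\pi_j(i)}]_j$ for $j\ne i$.
2. In each of $R$ rounds, it broadcasts $\mathbf m_i=\mathcal C(\mathbf t_i-\mathbf h_i)$ and sets $\mathbf h_i\leftarrow\mathbf h_i+\mathbf m_i/r$.

The second subroutine privatizes a scalar $d$ at an adaptive scale. The previous scale is $2^{-\ell}\Delta$, where the level $\ell$ is a nonnegative integer.

**Zoom$(d,\ell)$.**

1. Let $j^\star$ be the largest $j\in\{1,\dots,\ell+1\}$ with $|d|\le2^{-j}\Delta$. If there is none, let $j^\star=0$.
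2. Draw $\ell'\in\{0,\dots,\ell+1\}$. Each $j\ne j^\star$ has probability $8^{j-\ell-2}$, and $j^\star$ has the remaining probability $p\ge6/7$.
3. Return $(q,\ell')$, where $q=(d/p)\,\mathbb I\{\ell'=j^\star\}+\mathrm{Lap}(2^{-\ell'}\Delta/8)$.

---

**Algorithm 1: ZDP-NES**

**Input:** stopping time $K$, budgets $\epsilon_i$, and a public point $\mathbf x^0\in\Omega$.

**Initialization:** $z_i^1=x_i^0$, $\mathbf h_i=\mathbf x^0$, $g_i^0=0$, $\ell_i=0$.

**For** $k=1,\dots,K$, each agent $i$ does:

1. Set $y_i^k=P_{\Omega_i}(z_i^k-\eta g_i^{k-1})$.
2. Run Relay$(\mathbf y^k)$. Set $\mathbf x_{(i)}^k=P_\Omega(\mathbf h_i)$ and $f_i^k=F_i(\mathbf x_{(i)}^k)$.
3. If $k\le k_i$, set $g_i^k=f_i^k+\mathrm{Lap}(\theta_i^k)$.
4. If $k>k_i$, set $(q,\ell_i)\leftarrow\mathrm{Zoom}(f_i^k-g_i^{k-1},\ell_i)$ and $g_i^k=g_i^{k-1}+q$.
5. Set $z_i^{k+1}=P_{\Omega_i}(z_i^k-\eta g_i^k)$.

**Output:** $\mathbf x_{(i)}^K$.

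---

Step 3 uses the geometric budget allocation of Kuru et al. [18]. Evaluating gradients only at privatized points follows [16]. Step 4 privatizes a gradient increment, as in [19], and draws on zooming quantizers [20] and randomized response [21].

Zoom has three useful properties. It is unbiased for every input, its noise shrinks with the increments, and its amortized privacy cost per call is constant along every sample path. A budget $\epsilon_i$ therefore pays for order $\epsilon_i$ further contracting iterations.

## IV. CONVERGENCE ANALYSIS

We use a small-gain argument. The gradient increments control the privacy noise, and the dissipation in Popov's method controls the increments.

Let $\mathbf H^k$ have rows $\mathbf h_i^\top$ after iteration $k$, and define
$$\mathbf E^k=\mathbf H^k-\mathbf 1(\mathbf y^k)^\top,\quad\mathbf u^k=\mathbf y^k-\mathbf y^{k-1},\quad\mathbf q^k=\mathbf g^k-\mathbf g^{k-1},\quad\boldsymbol\phi^k=\mathbf f^k-\mathbf f^{k-1}.$$
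Here $\mathbf y^0=\mathbf x^0$, $\mathbf f^0=\mathbf F(\mathbf x^0)$, $\mathbf q^0=0$ and $\mathbf E^0=0$. For a random sequence $a$, put $S[a]=\sum_{k=1}^K\lambda^{K-k}\mathbb E\|a^k\|^2$. Since $\lambda\ge7/8$,
$$\sum_{k=1}^K\lambda^{K-k}\mathbb E\|a^{k-1}\|^2\le\tfrac87\big(S[a]+\lambda^K\mathbb E\|a^0\|^2\big).\tag{2}$$
All second moments are finite, by induction with Lemmas 1 and 2.

### A. Supporting Lemmas

**Lemma 1.** Under Assumptions 1 and 2, Relay$(\mathbf y)$ turns any given $\mathbf H$ into a matrix $\mathbf H'$ with
$$\mathbb E\|\mathbf H'-\mathbf 1\mathbf y^\top\|^2\le\frac{\|\mathbf H-\mathbf 1\mathbf y^\top\|^2}{8n\kappa}.$$

*Proof:* See Appendix A.

**Lemma 2.** Let $(q,\ell')=\mathrm{Zoom}(d,\ell)$, $s=2^{-\ell}\Delta$ and $s'=2^{-\ell'}\Delta$. Then $\mathbb Eq=d$ and
$$\mathbb E\big[(q-d)^2+s'^2/16\big]\le\tfrac{13}{24}d^2+\tfrac1{32}s^2 .$$

*Proof:* The event $\ell'=j^\star$ has probability $p$, and the Laplace term has conditional mean zero. Hence $\mathbb Eq=d$ and
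$$\mathbb E(q-d)^2=(1/p-1)d^2+\mathbb Es'^2/32\le d^2/6+\mathbb Es'^2/32 .$$
If $j^\star=\ell+1$, then $2^{-j^\star}\Delta=s/2$. Otherwise $2^{-j^\star}\Delta<2|d|$. Therefore
$$\mathbb Es'^2\le4d^2+\frac{s^2}4+\sum_{j=0}^{\ell+1}8^{j-\ell-2}4^{-j}\Delta^2\le4d^2+\frac5{16}s^2 .$$
Combining the two bounds gives the claim. ∎

**Lemma 3.** We have $S[\mathbf q]\le150S[\boldsymbol\phi]+50\,\Xi$, where
$$\Xi=\lambda^K\big(\|\mathbf F(\mathbf x^0)\|^2+n\Delta^2\big)+\Delta^2\sum_{i:\,k_i\ge1}\lambda^{K-k_i}\Big(1+\frac8{(1-\alpha)^3\epsilon_i^2}\Big).$$

*Proof:* See Appendix B.

### B. Main Results

**Theorem 1.** Under Assumptions 1–3, for all $K\ge1$ and all $\epsilon_i>0$, ZDP-NES satisfies
$$\mathcal R\le C\lambda^K\Big(\|\mathbf x^0-\mathbf x^\star\|^2+\frac{\|\mathbf F(\mathbf x^0)\|^2+n\Delta^2}{L^2}\Big)+\frac{C\kappa\Delta^2}{\mu^2}\sum_{i=1}^n\frac{e^{-c\epsilon_i/\kappa}}{\epsilon_i^2}.\tag{3}$$

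*Proof:* Lemma 1 gives
$$\mathbb E\|\mathbf E^k\|^2\le\frac{\mathbb E\|\mathbf E^{k-1}\|^2}{4n\kappa}+\frac{\mathbb E\|\mathbf u^k\|^2}{4\kappa}.$$
By (2), $S[\mathbf E]\le S[\mathbf u]/\kappa$. Each $F_i$ is $L$-Lipschitz and $\mathbf y^k\in\Omega$, so
$$\|\mathbf f^k-\mathbf F(\mathbf y^k)\|\le L\|\mathbf E^k\|.\tag{4}$$
Thus $\|\boldsymbol\phi^k\|\le L(\|\mathbf u^k\|+\|\mathbf E^k\|+\|\mathbf E^{k-1}\|)$, and $S[\boldsymbol\phi]\le12L^2S[\mathbf u]$. Lemma 3 and the value of $\eta$ yield
$$\eta^2S[\mathbf q]\le\tfrac1{32}S[\mathbf u]+50\eta^2\Xi.\tag{5}$$

The projections in Steps 5 and 1 satisfy
$$\langle\mathbf z^k-\eta\mathbf g^k-\mathbf z^{k+1},\mathbf x^\star-\mathbf z^{k+1}\rangle\le0,\qquad\langle\mathbf z^k-\eta\mathbf g^{k-1}-\mathbf y^k,\mathbf z^{k+1}-\mathbf y^k\rangle\le0.$$
Adding these inequalities and expanding the inner products gives
$$\begin{aligned}\|\mathbf z^{k+1}-\mathbf x^\star\|^2\le{}&\|\mathbf z^k-\mathbf x^\star\|^2-\|\mathbf y^k-\mathbf z^k\|^2-2\eta\langle\mathbf g^k,\mathbf y^k-\mathbf x^\star\rangle\\&+2\eta\langle\mathbf q^k,\mathbf y^k-\mathbf z^{k+1}\rangle-\|\mathbf y^k-\mathbf z^{k+1}\|^2 .\end{aligned}$$
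The second line is at most $\eta^2\|\mathbf q^k\|^2$. Given the history up to Step 2 of iteration $k$, the mean of $\mathbf g^k$ is $\mathbf f^k$. By (1), (4) and Young's inequality,
$$2\,\mathbb E\langle\mathbf g^k,\mathbf y^k-\mathbf x^\star\rangle\ge\mu\,\mathbb E\|\mathbf y^k-\mathbf x^\star\|^2-L\kappa\,\mathbb E\|\mathbf E^k\|^2 .$$
Also $\|\mathbf y^k-\mathbf x^\star\|^2\ge\frac12\|\mathbf z^k-\mathbf x^\star\|^2-\|\mathbf y^k-\mathbf z^k\|^2$ and $\lambda=1-\eta\mu/2$. Writing $Z_k=\mathbb E\|\mathbf z^k-\mathbf x^\star\|^2$, we obtain
$$Z_{k+1}\le\lambda Z_k-\tfrac12\mathbb E\|\mathbf y^k-\mathbf z^k\|^2+\eta L\kappa\,\mathbb E\|\mathbf E^k\|^2+\eta^2\mathbb E\|\mathbf q^k\|^2.\tag{6}$$

Projections are nonexpansive, so $\|\mathbf z^k-\mathbf y^{k-1}\|\le\eta\|\mathbf q^{k-1}\|$. Hence $S[\mathbf u]\le2S[\mathbf y-\mathbf z]+4\eta^2S[\mathbf q]$. Summing (6) with weights $\lambda^{K-k}$ now gives
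$$Z_{K+1}\le\lambda^KZ_1-\tfrac14S[\mathbf u]+\tfrac1{240}S[\mathbf u]+2\eta^2S[\mathbf q].$$
By (5), $Z_{K+1}+\frac18S[\mathbf u]\le\lambda^KZ_1+100\eta^2\Xi$. Comparing $\mathbf x_{(i)}^K$ with $\mathbf y^K$ and then with $\mathbf z^{K+1}$ gives
$$\mathcal R\le3S[\mathbf E]+3\eta^2S[\mathbf q]+3Z_{K+1}\le C(\lambda^KZ_1+\eta^2\Xi).$$

It remains to bound $\eta^2\Xi$. We have $1-\alpha\ge1/(1440\kappa)$, and $K-k_i=\lfloor\epsilon_i/50\rfloor$ whenever $k_i\ge1$. The $i$th summand of $\eta^2\Xi$ is therefore at most
$$\frac{C\kappa\Delta^2}{\mu^2\epsilon_i^2}\Big(1+\frac{\epsilon_i^2}{\kappa^2}\Big)e^{-\epsilon_i/(24000\kappa)} .$$
Halving the exponent absorbs the factor in parentheses, which proves (3). ∎

**Remark 2.** As in [1], the noise is calibrated to $K$, but here the floor does not grow with $K$. Reducing the first term of (3) by a factor $e$ takes $O(\kappa D\delta^{-1}\ln(n\kappa))$ rounds. The contraction factor guaranteed in [1] corresponds to at least order $n^2(L_m/\mu)^2$ rounds. Since $D<n$ and one can take $\kappa\le\sqrt nL_m/\mu$, the order of the round bound also improves for fixed $\delta$. Unlike CDP-NES, ZDP-NES needs an inner loop and a routing table.

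## V. PRIVACY ANALYSIS

The next result covers the whole run and requires no assumption on the game.

**Theorem 2.** For every $K$, ZDP-NES is $\epsilon_i$-private for each agent $i$. This remains true if all values $g_j^k$, all levels and all evaluation points $\mathbf x_{(j)}^k$ are disclosed.

*Proof:* See Appendix C.

**Remark 3.** A large drop in level is expensive in privacy. However, the level rises by at most one per call and never falls below zero. The total drop is thus at most the number of calls, whatever the costs are.

## VI. LOWER BOUNDS

An agent normally evaluates its cost at estimates of the others' actions that it has built from received messages. We formalize this as follows.

**Definition 3.** A *query* $(i,x_{-i})$ returns the entire function $J_i(\cdot,x_{-i})$ to agent $i$. A private algorithm is *$N$-estimate-based* if:

- it accesses the costs through at most $N$ queries in total, on every function set; and
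- its privacy guarantee still holds when the list of queries, without the answers, is added to the observation.

The second condition is automatic when the queried estimates are functions of the messages. Gradient, proximal and best-response steps are all allowed. Communication and local computation are unlimited.

ZDP-NES is $nK$-estimate-based. So is CDP-NES in the bounded-gradient model. Its estimates of other agents' actions are functions of the perturbed states and the compressor randomness, and the privacy proof in [1] protects these.

Let $\mathcal G$ be the class of games on $\mathbb R^n$ that satisfy Assumption 3 and have $\|\mathbf x^\star\|_\infty\le(1+\kappa/\epsilon)\Delta/\mu$. On $\mathcal G$, taking $\mathbf x^0=0$ and $K=O(\kappa\ln(2\kappa)+\epsilon)$ in Theorem 1 gives
$$\mathcal R\le\frac{Cn\kappa\Delta^2}{\mu^2\epsilon^2}\,e^{-c\epsilon/\kappa}.\tag{7}$$

**Theorem 3.** Let $\epsilon,\Delta>0$ and $L\ge\mu>0$. The following hold on every graph.

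(a) Every $\epsilon$-private algorithm satisfies
$$\sup_{\mathcal G}\mathcal R\ge\frac{n\Delta^2}{8e\,\mu^2\epsilon^2}\,e^{-\epsilon}.$$

(b) If $n\ge C\kappa^3e^{C\epsilon/\kappa}\ln(2N)$, every $\epsilon$-private $N$-estimate-based algorithm satisfies
$$\sup_{\mathcal G}\mathcal R\ge\frac{c\,n\kappa\Delta^2}{\mu^2\epsilon^2}\,e^{-C\epsilon/\kappa}.\tag{8}$$

*Proof:* See Appendix D.

Bounds (7) and (8) differ only in absolute constants. For fixed $\kappa$ and $\epsilon$, part (b) allows $N$ to be exponential in $n$.

**Corollary 1.** Consider the bounded-gradient model and games satisfying Assumption 3. For every $\Omega$, some $\epsilon$-private estimate-based algorithm with $O(\kappa\ln(2\kappa)+\epsilon)$ queries per agent attains
$$\mathcal R\le\frac{CnM^2}{\mu^2(1+\epsilon)}\,e^{-c\epsilon/\kappa}.$$
Conversely, if $n\ge C\kappa^3e^{C\epsilon/\kappa}\ln(2N)$, there is a box $\Omega$ on which every $\epsilon$-private $N$-estimate-based algorithm has worst-case error at least
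$$\frac{cnM^2}{\mu^2(1+\epsilon)}\,e^{-C\epsilon/\kappa}.$$

*Proof:* See Appendix E.

## VII. CONCLUSION AND FUTURE WORK

ZDP-NES combines compression, pure differential privacy and linear convergence. Its error floor is independent of the horizon and the network, and decays exponentially in $\epsilon/\kappa$. Up to constants in the prefactor and the exponent, this floor is optimal among all algorithms when $\kappa$ is bounded. It is optimal among estimate-based algorithms for every $\kappa$ when $n$ is large.

The constants were chosen to simplify the proofs, and we make no claim about numerical performance. It remains open whether (8) holds for algorithms with unrestricted private access to their costs, and whether it holds on the smaller class of globally strongly monotone games.

## APPENDIX

### A. Proof of Lemma 1

Let $\mathbf E_a$ be the value of $\mathbf H-\mathbf 1\mathbf y^\top$ after $a$ hops, and write $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$. Define a linear map by $[\mathcal P\mathbf E]_{ij}=[\mathbf E]_{\pi_j(i)j}$ for $i\ne j$ and $[\mathcal P\mathbf E]_{jj}=0$. Then $\mathcal P^{D+1}=0$. Every entry of $\mathcal P^a\mathbf E$ is zero or an entry of the same column of $\mathbf E$, so $\|\mathcal P^a\mathbf E\|\le\sqrt n\|\mathbf E\|$.

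The target matrix of hop $a+1$ is $\mathbf 1\mathbf y^\top+\mathcal P\mathbf E_a$. Put $\varrho=(1-\delta)^{R/2}$, so that $\varrho^2\le1/(128n^6\kappa)$. Applying Assumption 2 in each of the $R$ rounds gives
$$\|\mathbf E_{a+1}-\mathcal P\mathbf E_a\|_*\le\varrho\|\mathbf E_a-\mathcal P\mathbf E_a\|_*\le2\sqrt n\,\varrho\|\mathbf E_a\|_* .$$
Let $\bar e=\max_{a\le D+1}\|\mathbf E_a\|_*$. Unrolling the recursion and using $D+1\le n$ yields
$$\|\mathbf E_a-\mathcal P^a\mathbf E_0\|_*\le2n^2\varrho\,\bar e\le\bar e/2\qquad(a\le D+1).$$
Hence $\bar e\le2\sqrt n\|\mathbf E_0\|$, and $\|\mathbf E_{D+1}\|_*^2\le16n^5\varrho^2\|\mathbf E_0\|^2\le\|\mathbf E_0\|^2/(8n\kappa)$. ∎

### B. Proof of Lemma 3

Fix $i$ and let $\xi^k=g_i^k-f_i^k$. For $k<k_i$, put $s_k=0$. For $k\ge k_i$, put $s_k=2^{-\ell_i}\Delta$ with the level held after iteration $k$, so that $s_{k_i}=\Delta$. Let $V_k=\mathbb E[(\xi^k)^2+s_k^2/16]$. Then $V_0\le F_i(\mathbf x^0)^2+\Delta^2$.

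For $k>k_i$, Zoom has input $d=\phi_i^k-\xi^{k-1}$, and $\xi^k=q-d$. Lemma 2 and $d^2\le\frac43(\xi^{k-1})^2+4(\phi_i^k)^2$ give
$$V_k\le\tfrac34V_{k-1}+3\,\mathbb E(\phi_i^k)^2 .$$
For $1\le k\le k_i$, we have $V_k=2(\theta_i^k)^2+s_k^2/16$. Since $\lambda=\alpha^3$,
$$U:=\sum_{k=1}^{k_i}\lambda^{K-k}V_k\le\lambda^{K-k_i}\Delta^2\Big(1+\frac8{(1-\alpha)^3\epsilon_i^2}\Big),$$
and $U=0$ if $k_i=0$.

Let $\bar V=\sum_{k=1}^K\lambda^{K-k}V_k$. By (2), $\bar V\le\frac67(\bar V+\lambda^KV_0)+3S[\phi_i]+U$, that is,
$$\bar V\le6\lambda^KV_0+21S[\phi_i]+7U .$$
Finally, $q_i^k=\phi_i^k+\xi^k-\xi^{k-1}$ implies
$$S[q_i]\le3S[\phi_i]+7\bar V+4\lambda^KV_0\le150S[\phi_i]+50(\lambda^KV_0+U).$$
Summing over $i$ completes the proof. ∎

### C. Proof of Theorem 2

Condition on the compressor randomness, which is independent of the costs. Consider the record of all values $g_j^k$ and all levels. The messages and evaluation points of iteration $k$ are cost-independent functions of the record before iteration $k$. It therefore suffices to bound the density ratio of the record under two $i$-adjacent function sets.

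Given the past, the conditional densities of all agents other than $i$ agree. The two values of $f_i^k$ differ by at most $\Delta$.

*Laplace phase.* The iterations $k\le k_i$ contribute at most $\sum_{k\le k_i}\Delta/\theta_i^k\le\epsilon_i/2$ to the log-ratio.

*Zoom phase.* Consider a call with old level $\ell$, reported level $j$, and inputs satisfying $|d-d'|\le\Delta$. For every input, the probability of reporting $j$ lies in $[8^{j-\ell-2},1]$. The level thus contributes at most $(\ell+2-j)\ln8$.

Given $j$, the output $q$ is Laplace with scale $2^{-j}\Delta/8$ and mean $t(d)/p_j$. Here $t(d)=d\,\mathbb I\{j^\star(d)=j\}$, and $p_j\ge6/7$ depends only on $(\ell,j)$. There are two cases.

- If $j\ge1$, then $|t|\le2^{-j}\Delta$ for every input.
- If $j=0$, then $t(d)=d\,\mathbb I\{|d|>\Delta/2\}$, which is within $\Delta/2$ of $d$.

In both cases $|t(d)-t(d')|\le2^{1-j}\Delta$. Hence $q$ contributes at most $2\cdot\frac76\cdot8=56/3$.

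The levels start at zero and stay nonnegative, so the differences $\ell-j$ telescope to a nonpositive number. There are at most $\epsilon_i/50$ calls, and they contribute at most $(2\ln8+56/3)\epsilon_i/50<\epsilon_i/2$. The total log-ratio is at most $\epsilon_i$. ∎

### D. Proof of Theorem 3

We use group privacy: if two function sets are joined by $k$ adjacent steps, the probabilities of any observed event differ by a factor of at most $e^{k\epsilon}$. A continuous mapping $\mathbf F$ is identified with the costs $J_i(\mathbf x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$. Auxiliary symbols in this appendix are local to it.

*Part (a).* Let $k=\lceil1/\epsilon\rceil$ and $a=k\Delta/\mu$. Take $\mathbf F(\mathbf x)=\mu(\mathbf x-\mathbf x^\star)$ with $\mathbf x^\star$ uniform on $\{0,a\}^n$. These games lie in $\mathcal G$. The statistic $\hat x_j=\frac1{n-1}\sum_{i\ne j}[\mathbf x_{(i)}]_j$ is observed, and $\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2\le2\mathcal R$.

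Fix $x_{-j}^\star$, and let $\mathbb E_0,\mathbb E_a$ correspond to the two values of $x_j^\star$. By group privacy,
$$\mathbb E_0\hat x_j^2+\mathbb E_a(\hat x_j-a)^2\ge e^{-k\epsilon}\,\mathbb E_0[\hat x_j^2+(\hat x_j-a)^2]\ge e^{-k\epsilon}a^2/2 .$$
The average of $\mathcal R$ is therefore at least $na^2e^{-k\epsilon}/8$. Since $1\le k\epsilon\le1+\epsilon$, part (a) follows.

*Part (b).* We combine a random hidden chain, as in [22], a confining term inspired by the wall function of [23], and a packing argument in the spirit of [24]. In our games, each link of the chain is uncovered only by a query that discloses order $n$ bits about the preceding link. Privacy limits the total disclosure.

**The games.** Use the normalized quantities $(\mathbf x,\mathbf y)=\mathbf x^\top\mathbf y/n$, $|\mathbf x|=(\mathbf x,\mathbf x)^{1/2}$ and $|\mathbf x|_1=\sum_i|x_i|/n$. For a real $m\ge2$ and an integer $T\ge2$, set
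$$\gamma_s=\Big(1-\frac1m\Big)^s,\quad\nu=\frac1{4m},\quad\beta=\frac{\gamma_T}{200},\quad\tau=\frac{\beta^2}{2m},\quad A=2\cdot10^4,\quad B=A+2 .$$
Geometric summation and $\gamma_T\le e^{-T/m}$ give
$$\sum_{s\ge1}\gamma_s\le m-1,\qquad\sum_{s\ge t}\gamma_s^2\le m\gamma_t^2,\qquad m\tau\le\frac{\gamma_T}4,\qquad T\tau\le1 .$$

Let $\mathbf v=(\mathbf v_1,\dots,\mathbf v_T)$ with $\mathbf v_s\in\{\pm1\}^n$. Call $\mathbf v$ *good* if $|(\mathbf v_s,\mathbf v_t)|\le\tau$ for all $s\ne t$. The Gram matrix of a good $\mathbf v$ has spectral norm at most $2$.

For $\mathbf z\in\mathcal Q=[-m,m]^n$ and $1\le t\le T$, define
$$\mathcal D_t=\{\mathbf w\in[-1,1]^n:(\mathbf w,\mathbf v_s)\le\tau\text{ for all }s\le t\},$$
$$\mathbf w_t=P_{\mathcal D_t}(\mathbf z),\qquad\omega_t=\big(2(\mathbf w_t,\mathbf z)-|\mathbf w_t|^2\big)^{1/2}.$$
Since $0\in\mathcal D_t$,
$$|\mathbf w_t|^2\le(\mathbf w_t,\mathbf z)\le\omega_t^2\le2(\mathbf w_t,\mathbf z).\tag{9}$$
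The function $\omega_t^2/2=\max_{\mathbf w\in\mathcal D_t}\{(\mathbf w,\mathbf z)-|\mathbf w|^2/2\}$ is convex, with gradient $\mathbf w_t$ in the normalized inner product. By (9), $\omega_t$ is $1$-Lipschitz.

With $\psi=P_{[0,1]}$ and $b_0=1$, put
$$b_s=\psi\Big(\frac{4(\mathbf v_s,\mathbf z)}{\gamma_s}-1\Big),\qquad p_s=\min_{0\le j<s}b_j-\min_{0\le j\le s}b_j,\qquad\chi_s^t=\psi\Big(2-\frac{100\,\omega_t}{\gamma_s}\Big).$$
Then $p_s\ge0$ and $1-b_t\le\sum_{s\le t}p_s\le1$. Define $\mathbf G^0=0$ and
$$\mathbf G^t(\mathbf z)=A\Big(1-\frac\beta{\omega_t}\Big)_+\mathbf w_t-\sum_{s=1}^t\gamma_s(p_s\chi_s^t+\nu b_s)\mathbf v_s,$$
where the first term is zero if $\omega_t=0$. Finally, for $\mathbf x\in\mathbb R^n$ and $0\le t\le T$, let
$$\mathbf F^t(\mathbf x)=\nu\mathbf x+B(\mathbf x-\mathbf z)+\mathbf G^t(\mathbf z),\qquad\mathbf z=P_{\mathcal Q}(\mathbf x).$$
The mapping $\mathbf F^t$ is continuous and depends only on $\mathbf v_1,\dots,\mathbf v_t$. For every $\mathbf v$, we have $\|\mathbf G^t\|_\infty\le A+5/4$. Hence
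$$\|\mathbf F^t-\mathbf F^0\|_\infty\le B\ \text{ on }\mathbb R^n,\qquad\|\mathbf F^t\|_\infty\le B\ \text{ on }\mathcal Q.\tag{10}$$

**Lemma 4.** Let $\mathbf v$ be good and $n\ge T(960m)^2$. Then $\mathbf F^T$ satisfies Assumption 3 with Lipschitz constant $L_0=4A$, monotonicity constant $1/(16m)$ and NE $\mathbf x^\star=\sum_{s=1}^T\gamma_s\mathbf v_s$.

*Proof:* We drop the index $T$.

*Lipschitz continuity.* The map $(1-\beta/\omega)_+\mathbf w$ is $2$-Lipschitz, because $\mathbf w$ and $\omega$ are $1$-Lipschitz and $|\mathbf w|\le\omega$.

Let $u_s=(\mathbf v_s,\mathbf z)$. The map $\mathbf z\mapsto(u_s)_s$ is $\sqrt2$-Lipschitz into Euclidean $\mathbb R^T$. The vector $(\gamma_sb_s)_s$ is $4$-Lipschitz in $(u_s)_s$.

The vector $(\gamma_sp_s)_s$ is continuous and piecewise affine in $(u_s)_s$. On each piece, let $0=s_0<s_1<\cdots$ list the index $0$ and the indices where the running minimum of $b$ strictly drops. The nonzero entries are then $\gamma_{s_j}(b_{s_{j-1}}-b_{s_j})$. Since $\gamma_{s_j}\le\gamma_{s_{j-1}}$, this vector is $8$-Lipschitz in $(u_s)_s$.

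Also, $\gamma_s\chi_s$ is $100$-Lipschitz in $\omega$, and $\sum_sp_s\le1$. The coefficient vector with entries $a_s=\gamma_s(p_s\chi_s+\nu b_s)$ is thus Lipschitz in $\mathbf z$ with constant $8\sqrt2+100+4\sqrt2\nu\le120$. So $\mathbf F$ is Lipschitz with constant $\nu+B+2A+120\sqrt2\le4A$.

*Convexity in the own action.* The map $(1-\beta/\omega)_+\mathbf w$ is the gradient of $(\omega-\beta)_+^2/2$. This is a convex nondecreasing function of the convex function $\omega^2$, so the map is monotone. Its $i$th entry, like that of $\mathbf x-\mathbf z$, is therefore nondecreasing in $x_i$.

The $i$th entry of $\sum_sa_s\mathbf v_s$ is Lipschitz in $x_i$ with constant $120\sqrt{T/n}\le\nu/2$. Hence $J_i$ is $\nu/2$-strongly convex in $x_i$.

*Restricted monotonicity.* For $\mathbf z\in\mathcal Q$, let $\bar{\mathbf x}=\sum_s\gamma_sb_s\mathbf v_s$. Then
$$\mathbf F(\mathbf z)=\nu(\mathbf z-\bar{\mathbf x})-\sum_s\gamma_sp_s\chi_s\mathbf v_s+A(1-\beta/\omega)_+\mathbf w .$$
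We pair each of the three terms with $\mathbf z-\mathbf x^\star$.

1. We have $|\bar{\mathbf x}-\mathbf x^\star|^2\le2\sum_t\gamma_t^2(1-b_t)\le2m\sum_s\gamma_s^2p_s$. By Young's inequality, the first term contributes at least $\frac\nu2|\mathbf z-\mathbf x^\star|^2-\frac14\sum_s\gamma_s^2p_s$.
2. If $p_s>0$, then $b_s<1$, so $(\mathbf v_s,\mathbf z)<\gamma_s/2$. Also $(\mathbf v_s,\mathbf x^\star)\ge\gamma_s-m\tau\ge3\gamma_s/4$. The second term contributes at least $\frac14\sum_s\gamma_s^2p_s\chi_s$.
3. By (9) and $(\mathbf w,\mathbf x^\star)\le m\tau=\beta^2/2$, the third term contributes at least $\frac A2(1-\beta/\omega)_+(\omega^2-\beta^2)\ge\frac A2(\omega-\beta)_+^2$. If $\chi_s<1$, then $\omega-\beta>\gamma_s/200$, and this quantity is at least $\gamma_s^2/4$. Since $\sum_sp_s\le1$, it is at least $\frac14\sum_s\gamma_s^2p_s(1-\chi_s)$.

Adding the three bounds gives $(\mathbf F(\mathbf z),\mathbf z-\mathbf x^\star)\ge\frac\nu2|\mathbf z-\mathbf x^\star|^2$.

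For general $\mathbf x$, let $\mathbf d=\mathbf x-\mathbf z$, so that $\mathbf F(\mathbf x)=\mathbf F(\mathbf z)+(\nu+B)\mathbf d$. Since $\|\mathbf x^\star\|_\infty\le m-1$, we have $(\mathbf d,\mathbf x-\mathbf x^\star)\ge|\mathbf d|^2+|\mathbf d|_1$. By (10), $(\mathbf F(\mathbf z),\mathbf d)\ge-B|\mathbf d|_1$. Therefore
$$(\mathbf F(\mathbf x),\mathbf x-\mathbf x^\star)\ge\tfrac\nu2|\mathbf z-\mathbf x^\star|^2+B|\mathbf d|^2\ge\tfrac\nu4|\mathbf x-\mathbf x^\star|^2 .$$
Letting $\mathbf x\to\mathbf x^\star$ along every direction shows that $\mathbf F(\mathbf x^\star)=0$. Thus $\mathbf x^\star$ is an NE. ∎

For $1\le t<T$, call a point $\mathbf z\in\mathcal Q$

- *$t$-blind* if $(\mathbf w_t(\mathbf z),\mathbf v_s)\le\tau$ and $(\mathbf z,\mathbf v_s)\le\gamma_s/4$ for all $s>t$;
- a *$t$-key* if $(\mathbf z,\mathbf v_t)>\gamma_t/4$ and $\omega_t(\mathbf z)<\gamma_t/50$.

In sign patterns, zero counts as positive.

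**Lemma 5.** (i) If $\mathbf z$ is $t$-blind and is not a $t$-key, then $\mathbf G^T(\mathbf z)=\mathbf G^t(\mathbf z)$.

(ii) If $\mathbf v$ is good and $\mathbf z$ is a $t$-key, then some vector in $\mathrm{span}(\mathbf z,\mathbf v_1,\dots,\mathbf v_{t-1})$ has a sign pattern within Hamming distance $n/4$ of $\mathbf v_t$.

*Proof:* (i) Blindness gives $\mathbf w_t\in\mathcal D_T\subseteq\mathcal D_t$, so $\mathbf w_T=\mathbf w_t$ and $\omega_T=\omega_t$. It also gives $b_s=0$ for $s>t$, and hence $p_s=0$ for $s>t+1$. Since $\mathbf z$ is not a key, either $p_{t+1}\le b_t=0$ or $\chi_{t+1}^T=0$. All terms with $s>t$ therefore vanish.

(ii) The KKT conditions for the projection onto the polytope $\mathcal D_t$ give multipliers $\zeta_s\ge0$ such that
$$\mathbf w_t=P_{[-1,1]^n}(\mathbf r),\qquad\mathbf r=\mathbf z-\sum_{s\le t}\zeta_s\mathbf v_s,\qquad\zeta_s\big((\mathbf w_t,\mathbf v_s)-\tau\big)=0 .$$
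By (9),
$$\omega_t^2\ge(\mathbf w_t,\mathbf z)=\frac1n\sum_i\min\{r_i^2,|r_i|\}+\tau\sum_s\zeta_s .$$
As $\omega_t<1$, it follows that $|\mathbf r|_1\le\omega_t+\omega_t^2\le2\omega_t$ and $\tau\sum_s\zeta_s\le\omega_t$. Hence
$$12.5\,\omega_t<\gamma_t/4<(\mathbf z,\mathbf v_t)\le\zeta_t+3\omega_t,$$
so $\zeta_t>4|\mathbf r|_1$. The vector $\mathbf v_t+\mathbf r/\zeta_t$ lies in the stated span, and at most $n/4$ entries satisfy $|r_i|/\zeta_t\ge1$. ∎

**Lemma 6.** Let $k\ge1$ be an integer, $T_0=\lceil32k\epsilon\rceil$ and $T=T_0+\lceil m\rceil$. Let $n\ge C_0T\tau^{-2}\ln(2N)$, where $C_0$ is a sufficiently large absolute constant. Suppose an algorithm is $\epsilon$-private and $N$-estimate-based for the adjacency radius $B/k$. Then, for some good $\mathbf v$, its error on $\mathbf F^T$ is at least $nm\gamma_T^2/128$.

*Proof:* We have $T\ge m$ and $\tau^{-1}\ge\max\{T,80000m\}$. For large $C_0$, the assumption on $n$ therefore implies the condition of Lemma 4, as well as
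$$n\ge8m/\tau^2,\qquad N(n+1)^T\le e^{n/16}.$$

Draw $\mathbf v$ uniformly. *Run $t$* denotes the execution on $\mathbf F^t$, and all runs share the same internal randomness. Let $\hat{\mathbf x}^t$ be the average of the agents' outputs in run $t$.

A query by agent $i$ specifies a line. Its projection onto $\mathcal Q$ is a segment $\{\mathbf z^0+a\mathbf e_i:|a|\le m\}$ with $z_i^0=0$. We bound the probabilities of four events.

*Event 1: $\mathbf v$ is not good.* By Hoeffding's inequality, this has probability at most $T^2e^{-n\tau^2/2}$.

*Event 2: for some $t\le T_0$, a segment of run $t$ contains a point that is not $t$-blind.* For $s>t$, the vector $\mathbf v_s$ is independent of run $t$ and of $\mathcal D_t$. For each query of that run, the inequalities
$$(\mathbf w_t(\mathbf z^0),\mathbf v_s)\le\tau/2,\qquad(\mathbf z^0,\mathbf v_s)\le m\tau/2$$
thus both hold except with probability $2e^{-n\tau^2/8}$. For any $\mathbf z$ on the segment, firm nonexpansiveness of the projection gives
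$$|\mathbf w_t(\mathbf z)-\mathbf w_t(\mathbf z^0)|^2\le(\mathbf w_t(\mathbf z)-\mathbf w_t(\mathbf z^0),\mathbf z-\mathbf z^0)\le2m/n\le\tau^2/4 .$$
Moreover, $(\mathbf z-\mathbf z^0,\mathbf v_s)\le m/n\le m\tau/2$. If the two inequalities hold for all $s>t$, the whole segment is therefore $t$-blind. Event 2 has probability at most $2NT^2e^{-n\tau^2/8}$.

*Event 3: for some $t\le T_0$, $\|\hat{\mathbf x}^t-\mathbf x^\star\|^2<n\sigma^2/64$.* Here $\sigma^2=\sum_{s=T_0+1}^T\gamma_s^2\ge m\gamma_T^2$. Condition on $\mathbf v_1,\dots,\mathbf v_{T_0}$ and the internal randomness. The entries of $\mathbf x^\star-\hat{\mathbf x}^t$ are then independent. Each is a constant plus a symmetric variable with variance $\sigma^2$ and fourth moment at most $3\sigma^4$.

By the Paley–Zygmund inequality and symmetry, each entry has magnitude at least $\sigma/2$ with probability at least $3/32$. By Hoeffding's inequality, at least $n/16$ entries do so except with probability $e^{-n/512}$. Event 3 has probability at most $Te^{-n/512}$.

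*Event 4: $\mathbf v$ is good and, for every $t\le T_0$, some segment of run $T$ contains a $t$-key.* Say that a query list *matches* $\mathbf v$ if the following holds for every $t\le T_0$. For one of its queries, $\mathrm{span}(\mathbf z^0,\mathbf e_i,\mathbf v_1,\dots,\mathbf v_{t-1})$ has a sign pattern within Hamming distance $n/4$ of $\mathbf v_t$. By Lemma 5(ii), the list of run $T$ matches $\mathbf v$ on Event 4.

Each such subspace has dimension at most $T$, so it has at most $(n+1)^T$ sign patterns by the Sauer–Shelah lemma. A uniform $\mathbf v_t$ lies within distance $n/4$ of a given pattern with probability at most $e^{-n/8}$. Revealing $\mathbf v_1,\mathbf v_2,\dots$ in order shows that a fixed list matches $\mathbf v$ with probability at most
$$\big(N(n+1)^Te^{-n/8}\big)^{T_0}\le e^{-nT_0/16}.$$

The list of run $0$ is independent of $\mathbf v$, so the same bound applies to it. By (10), $\mathbf F^T$ is joined to $\mathbf F^0$ by $nk$ adjacent steps, obtained by interpolating one cost at a time. Apply group privacy for each fixed $\mathbf v$ and then average. Event 4 has probability at most
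$$e^{nk\epsilon}e^{-nT_0/16}\le e^{-n/32}.$$

For large $C_0$, the four probabilities sum to at most $1/2$. Suppose none of the events occurs. Then there is a $t\le T_0$ for which no segment of run $T$ contains a $t$-key.

We claim that runs $T$ and $t$ coincide. If their answers agree so far, their next query is the same. Its segment is $t$-blind because it belongs to run $t$, and it contains no $t$-key because it belongs to run $T$. By Lemma 5(i), the next answers also agree, which proves the claim by induction.

Thus, with probability at least $1/2$, $\mathbf v$ is good and $\|\hat{\mathbf x}^T-\mathbf x^\star\|^2\ge nm\gamma_T^2/64$. For each good $\mathbf v$, convexity gives $\mathcal R\ge\mathbb E[\|\hat{\mathbf x}^T-\mathbf x^\star\|^2\mid\mathbf v]$. Averaging over $\mathbf v$ proves the lemma. ∎

**Rescaling.** Let $\kappa_0=32L_0$. If $\kappa<\kappa_0$, then (8) follows from part (a). Otherwise set
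$$m=\frac\kappa{16L_0}\ge2,\qquad k=\Big\lceil\frac m\epsilon\Big\rceil,\qquad\varsigma=\frac{k\Delta L_0}{BL},$$
and use the mappings $\mathbf x\mapsto(k\Delta/B)\,\mathbf F^t(\mathbf x/\varsigma)$. This scaling turns the adjacency radius $B/k$ into $\Delta$ and the constants of Lemma 4 into $L$ and $\mu$. The scaled NE has sup-norm at most $\varsigma m\le k\Delta/\mu$, so the hard games lie in $\mathcal G$.

Since $k\epsilon\le m+\epsilon$, we have $T\le34(m+\epsilon)$. It follows that
$$\gamma_T\ge4^{-T/m}\ge ce^{-C\epsilon/\kappa},\qquad T\tau^{-2}\le C\kappa^3e^{C\epsilon/\kappa}.$$
Lemma 6 therefore applies under the stated condition on $n$. Using $\varsigma\ge m\Delta/(\epsilon L)$, we conclude that
$$\sup_{\mathcal G}\mathcal R\ge\frac{\varsigma^2nm\gamma_T^2}{128}\ge\frac{nm^3\Delta^2\gamma_T^2}{128\,\epsilon^2L^2}\ge\frac{c\,n\kappa\Delta^2}{\mu^2\epsilon^2}\,e^{-C\epsilon/\kappa}.\qquad\blacksquare$$

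### E. Proof of Corollary 1

*Upper bound.* By (1), $\|\mathbf x^0-\mathbf x^\star\|\le\sqrt nM/\mu$. If $\epsilon\ge\kappa$, apply Theorems 1 and 2 with $\Delta=2M$. The second term of (3) has the required order because $\kappa/\epsilon^2\le2/(1+\epsilon)$. The first term is at most $C\lambda^KnM^2/\mu^2$, which reaches the same order for some $K=O(\kappa\ln(2\kappa)+\epsilon)$.

If $\epsilon<\kappa$, relay the actions without compression. Starting from $\mathbf y^0=\mathbf x^0$, run $\lfloor\epsilon\rfloor$ standard stochastic gradient steps
$$\mathbf y^{k+1}=P_\Omega\Big(\mathbf y^k-\frac{\mathbf g^k}{\mu(k+2)}\Big),\qquad g_i^k=F_i(\mathbf y^k)+\mathrm{Lap}(2M).$$
Each step is $1$-private, and $\mathbb E\|\mathbf g^k\|^2\le9nM^2$. By (1), $Y_k=\mathbb E\|\mathbf y^k-\mathbf x^\star\|^2$ satisfies
$$Y_{k+1}\le\frac k{k+2}Y_k+\frac{9nM^2}{\mu^2(k+2)^2}.$$
Induction gives $Y_k\le9nM^2/(\mu^2(k+1))$. This suffices because $\lfloor\epsilon\rfloor+1\ge(1+\epsilon)/2$ and $\epsilon/\kappa<1$.

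*Lower bound.* Let $\kappa'=\min\{\kappa,\epsilon\}$, so that $\epsilon/\kappa'\le1+\epsilon/\kappa$.

If $\kappa'\ge\kappa_0$, use the construction of Appendix D with $\Delta=M$ and with $\mu\kappa'\le L$ in place of $L$. Then $k=1$. By (10), every scaled mapping in the proof has entries bounded by $M$ on $\Omega=\varsigma\mathcal Q$, and this box contains the NE. The proof thus applies in the bounded-gradient model and gives
$$\mathcal R\ge\frac{cn\kappa'M^2}{\mu^2\epsilon^2}\,e^{-C\epsilon/\kappa}$$
for some game. The claim follows from $\kappa'/\epsilon\ge e^{-\epsilon/\kappa}$.

If $\kappa'<\kappa_0$, use the argument of part (a) with $k=1$, $a=M/\mu$ and $\Omega=[0,a]^n$. It gives $\mathcal R\ge nM^2e^{-\epsilon}/(8\mu^2)$ for some game. Since $\epsilon\le\kappa_0(1+\epsilon/\kappa)$, the claim follows. ∎
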